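# Summing Neumann Series with One Product per Doubling using Telescoping Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Neumann sum $I+A+\dots+A^{k-1}$ of a power-bounded matrix can be evaluated, to any inverse polynomial accuracy, with $(1+o(1))\log_2k$ matrix products. The leading constant is optimal. The best earlier constants are $1.58$ for exact evaluation and $1.54$ for a numerically fitted, inexact kernel. Our algorithm, *BoostNeumann*, carries the telescoping sum view of residual networks over to matrix polynomials. It computes one chain of features and then inverts a short sequence of auxiliary linear heads on that chain. The features can be shared: after $\log_2(1/\delta)+O(1)$ squarings of $A$, each resolvent $(\zeta I-A)^{-1}$ with $|\zeta|\ge1+\delta$ costs only $O((\log\log(1/\delta))^2)$ further products at accuracy $\delta^{O(1)}$. The classical product formula needs order $\log(1/\delta)$ products for each one.

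## 1 Introduction

How many matrix products does it take to sum a geometric series? Is the sum really more expensive than its last term?

The Neumann sum $S_k(A)=I+A+\dots+A^{k-1}$ is the basic way to approximate $(I-A)^{-1}$ when only additions and multiplications are available. It appears in polynomial preconditioning, in signal detection and in the evaluation of Markov chains. In the last case the matrix is usually not normal, and its eigenvalues may lie anywhere in the unit disc.

A product at most doubles the degree, so about $\log_2k$ products are necessary. For the single term $A^k$ this bound is asymptotically attained (Brauer, 1939). For the sum, the familiar identity
$$S_{2^n}(A)=(I+A)(I+A^2)\cdots(I+A^{2^{n-1}})\tag{1}$$
spends two products per doubling, one to square and one to accumulate. A line of work going back to Westreich (1989) has lowered the constant in front of $\log_2k$ from $3$ to $1.54$. Sao (2026), who obtained the last value, asks whether it can be lowered further.

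Can the cost of accumulation be made negligible?

### 1.1 Summary of Results

We show that it can, once a small error is allowed. Logarithms are to base $2$.

**The Neumann sum.** There is a polynomial whose coefficients differ from those of $S_k$ by at most $\varepsilon$ in total, and which is computed with
$$\log k+O\Big(\frac{\log k}{\log\log k}+\log^{1/3}(1/\varepsilon)\Big)$$
products (Theorem 4.7). The optimal leading constant is therefore $1$ whenever $\log(1/\varepsilon)=o(\log^3k)$.

**The inverse.** Let $m(\delta,\varepsilon)$ be the least number of products needed to approximate $1/(1-z)$ with relative error $\varepsilon$ on $|z|\le1-\delta$. Theorem 4.5 and Proposition 5.1 give
$$\log\log\tfrac1\varepsilon-2\ \le\ m(\delta,\varepsilon)-\log\tfrac1\delta\ \le\ 2\log\log\tfrac1\varepsilon+O\big((\log\log\log\tfrac1\delta)^2\big).$$
For $\varepsilon\le\delta$ this determines the leading term exactly and the second term up to a constant factor.

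**Many inverses.** Given the powers $A,A^2,A^4,\dots,A^{2^n}$, the $n$ accumulating products in (1) can be replaced by $O(\log^2n)$ products for the purpose of inversion. The same powers serve every shift of $A$ (Corollary 4.6).

All these results concern approximation, with the operations themselves carried out exactly. We do not determine the constant for computing $S_k$ with zero error.

### 1.2 Related Works

Westreich (1989), Lei and Nakamura (1992), and Dimitrov and Cooklev (1995) obtained the constants $3$, $2$ and about $1.9$. Splitting the series in radix $5$ gives $1.72$ (Gustafsson et al., 2017), and Dimitrov and Coelho (2017) reached about $1.70$. For matrices with real spectrum, iterations can be accelerated by folding the spectral interval (Pan and Schreiber, 1991; Rubensson et al., 2026). That acceleration has no counterpart on a disc, where $z^d$ is already the extremal polynomial.

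Our design comes from BoostResNet (Huang et al., 2018). That work passes features from block to block in place of predictions. It trains each block against an auxiliary linear head, and compares consecutive heads after rescaling so that the intermediate ones cancel. We use this idea, but none of its theorems.

Several other ingredients are classical. Following an inverse along a path by Newton steps is homotopic residual correction (Pan et al., 2006). Lacunary sums that behave like fractional powers go back to Hardy (1907). The telescoping inequality in Lemma 3.3 is a coboundary argument of the kind used for the doubling map by Bousch (2000). We also use the evaluation schemes of Paterson and Stockmeyer (1973) and Yao (1976). What is new is a path of very small length whose points are products of two linear heads.

**Comparison with radix kernels.** The framework of Sao (2026) takes a polynomial that costs $\mu$ products and agrees with $1/(1-z)$ in its first $r$ coefficients. Iterating it on the residual gives the constant $(\mu+2)/\log r$. An exact kernel with $r=9$ gives $1.58$. A kernel with $r=15$, whose coefficients match to within $9\times10^{-7}$, gives $1.54$. Since $r\le2^\mu+1$, no fixed kernel reaches $1$.

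Our polynomials are inexact, as the radix-15 kernel is, but their error can be prescribed. They do not come from iterating a kernel, and no approximate inverse is formed until the whole chain of features has been computed.

## 2 Preliminaries

Throughout, $\delta,\varepsilon\in(0,\frac12]$ and $k\ge2$. The letter $C$ denotes absolute constants that may change from line to line. Inside $O(\cdot)$, iterated logarithms are read as at least $1$.

**Cost of a polynomial.** A computation starts from $1$ and $z$. Linear combinations with scalar coefficients are free, and a product of two computed polynomials costs one. Substituting $A$ for $z$ gives an algorithm with the same number of matrix products.

**From scalars to matrices.** Write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. A matrix is *power-bounded by $M\ge1$*, in a given norm, if $\|A^j\|\le M$ for all $j\ge0$. Then $\|p(A)\|\le M\|p\|_1$. Stochastic matrices have $M=1$ in the row-sum norm.

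**A Newton block.** The step of Schulz (1933) for a target $o$ is
$$X^+=X+X(1-oX),\qquad\text{so that}\qquad 1-oX^+=(1-oX)^2.\tag{2}$$
It costs two products. Put $\Omega=\{z\in\mathbb C:|z|\le1-\delta\}$. We say that $X$ *inverts* $o$ if $|1-oX|\le\frac14$ on $\Omega$.

## 3 Inversion in the Telescoping Sum Framework

Fix a damping parameter $\eta\in[0,\frac14]$. Let $\lambda=2-\eta$ and $n=\lceil\log_\lambda(4/\delta)\rceil$. The *features* are defined by the residual recursion
$$g_0=z,\qquad g_{j+1}=g_j-(1-\eta)g_j(1-g_j)=g_j\big(\eta+(1-\eta)g_j\big).\tag{3}$$
Computing $g_0,\dots,g_n$ takes $n$ products, and $|g_j|\le1$ on $\Omega$. For $\eta=0$ this is repeated squaring. We pad the sequence $1-g_j$ at both ends:
$$y_j=\lambda^j(1-z)\ \ (j<0),\qquad y_j=1-g_j\ \ (0\le j\le n),\qquad y_{n+1}=2 .$$

**Definition 3.1.** For $0<s<1$, the *head* of exponent $s$ is
$$H_s=\sum_{j\le n+1}\lambda^{-sj}y_j .$$

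The terms with $j<0$ add up to a scalar multiple of $1-z$. Every head is therefore a linear combination of $1,g_0,\dots,g_n$, and is free.

For $z\in\Omega$, let the *exit time* $\tau=\tau(z)$ be the least $j\ge0$ with $|1-g_j|\ge\frac14$. It is used only in the analysis.

**Lemma 3.2.** For $z\in\Omega$ we have $\tau\le n$, $\ \frac16\le\lambda^\tau|1-z|\le4$, and $\sum_{0\le j<\tau}|y_j|\le\frac34$. For every $j\le\tau$,
$$y_j=\lambda^j(1-z)(1+\theta_j),\qquad|\theta_j|\le6\lambda^{j-\tau},\qquad|y_j|\le6\lambda^{j-\tau}.$$

The proof is in Appendix A. After the exit time the features may move chaotically, and a complex linear combination of them could in principle vanish. The next lemma excludes this. Define the rescaled head and its absolute version by
$$W_s=\lambda^{s\tau}H_s,\qquad N_s=\sum_{j\le n+1}\lambda^{-s(j-\tau)}|y_j|\ \ge|W_s|,$$
and fix $\sigma=1/500$.

**Lemma 3.3.** Let $z\in\Omega$ and $0<s\le1-\sigma$.

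- **(a)** $\operatorname{Re}W_s\ge\frac12(\lambda-\lambda^s)N_s$ and $\frac14\le N_s\le C/s$.
- **(b)** $|\partial_sW_s|\le Cs^{-1}\log(2/s)\,|W_s|$.
- **(c)** If $s\le\frac18$ and $|\theta|\le\frac18$, then $W_s(1+\theta)$ has real part at least $\frac1{32}$ and modulus at most $C/s$.
- **(d)** $H_{1-\sigma}=\Gamma\lambda^{\sigma\tau}(1-z)(1+\theta)$, where $|\theta|\le\frac18$ and $\Gamma=1/(1-\lambda^{-\sigma})\in[500,C]$.

The proof is in Appendix B.

**Hypothesis modules.** A head has size roughly $|1-z|^s$. For very small $s$ it is easy to invert, and for $s$ near $1$ it resembles the target. Raising $s$ directly would take order $n$ Newton blocks, because the scale $\lambda^{-s\tau}$ changes at a speed that depends on $z$. We pair two heads so that this change cancels:
$$o_u=H_{s+u}H_{s-u}=\lambda^{-2s\tau}\,W_{s+u}W_{s-u}.\tag{4}$$
Following Huang et al. (2018), we call these auxiliary targets *hypothesis modules*. Their scale does not depend on $u$, and by Lemma 3.3(b) the remaining factor varies slowly.

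## 4 Telescoping Sum Boosting for Neumann Series

### 4.1 Weak Learning Condition

**Definition 4.1.** A *path* is a family of polynomials $o_u$ indexed by a compact interval. Each $o_u$ must cost at most one product given what has been computed, and $o_u(z)$ must be nonzero and continuously differentiable in $u$ for $z\in\Omega$. The path satisfies the *weak learning condition with length $\Lambda$* if some continuous $\varphi$ with $\int\varphi\le\Lambda$ satisfies
$$|\partial_uo_u(z)|\le\varphi(u)\,|o_u(z)|\qquad\text{for all }u\text{ and all }z\in\Omega .$$

**Interpretation.** Cut the interval at $u_0,\dots,u_r$ into $r\le\lceil6\Lambda\rceil$ pieces, on each of which $\int\varphi\le\frac16$. With a branch of the logarithm that is continuous in $u$, the increments
$$h_t=\ln o_{u_{t+1}}-\ln o_{u_t}$$
satisfy $|h_t|\le\frac16$ on $\Omega$. Their sum telescopes, so only the two endpoints remain. Each increment is small enough for a single block to absorb.

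**Lemma 4.2.** Suppose that $X$ inverts the first module of a path of length $\Lambda$. Apply one Newton block for each of $o_{u_1},\dots,o_{u_r}$ in turn. The result inverts the last module, and the cost is at most $3\lceil6\Lambda\rceil$.

The proof is in Appendix C. We call this procedure *tracking* the path.

### 4.2 BoostNeumann

The algorithm needs a starting point. Call $s_*\in(0,\frac18]$ *admissible* if, for every $0<s\le s_*$, some linear combination $Z_s$ of $1,g_0,\dots,g_n$ satisfies
$$|\lambda^{-s\tau}Z_s-1|\le\tfrac18\quad\text{on }\Omega.\tag{5}$$

**Algorithm 1 (BoostNeumann).** *Input:* the features, an admissible $s_*$, and $\varepsilon$.

1. Let $T$ be the least integer with $\frac12(\frac23)^T\le s_*$. Set $s\leftarrow\frac12(\frac23)^T$.
2. Compute $q=Z_sH_s$. Set $X\leftarrow1/K$, where $K=C/s$ is an upper bound for $4|q|$ on $\Omega$. Track $q+u$ from $u=K$ to $u=0$. Set $X\leftarrow XZ_s$.
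3. Repeat $T$ times:
   - Set $X\leftarrow X^2$ and apply two Newton blocks for $H_s^2$.
   - Track $H_{s+u}H_{s-u}$ from $u=0$ to $u=s/2$.
   - Set $X\leftarrow XH_{s/2}$ and then $s\leftarrow3s/2$.
4. Set $X\leftarrow X^2$ and apply two Newton blocks for $H_{1/2}^2$. Track $H_{1/2+u}H_{1/2-u}$ from $u=0$ to $u=\frac12-\sigma$.
5. Track $(1-u)H_{1-\sigma}H_\sigma+u(1-z)$ from $u=0$ to $u=1$.
6. Apply $\lceil\log\log(1/\varepsilon)\rceil$ Newton blocks for $1-z$, and return $X$.

All scalars in the algorithm are real and independent of $z$.

**Theorem 4.3 [Product bound].** The output of Algorithm 1 satisfies $|1-(1-z)X|\le\varepsilon$ on $\Omega$. Given the features, it costs
$$2\log\log(1/\varepsilon)+O\big(\log^2(1/s_*)\big)$$
products.

The proof is in Appendix D.

### 4.3 Implementation of the Starting Point

Without damping, a constant serves as $Z_s$. Slight damping makes the features decay soon after the exit time, which permits a much larger $s_*$.

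**Lemma 4.4.** If $\eta=0$, then $s_*=1/(8n)$ is admissible with $Z_s=1$. If $\eta>0$, then some $s_*\ge1/(C\log(1/\eta))$ is admissible with
$$Z_s=1+\sum_{j=0}^n\big(\lambda^{s(j+1)}-\lambda^{sj}\big)g_j .$$

**Theorem 4.5 [Inverse].** A polynomial $X$ with $|1-(1-z)X|\le\varepsilon$ on $|z|\le1-\delta$ can be computed in either of two ways:

- **(a)** from the powers $z^{2^j}$, $0\le j\le\lceil\log(4/\delta)\rceil$, with $2\log\log\frac1\varepsilon+O((\log\log\frac1\delta)^2)$ further products;
- **(b)** from $z$ alone, with $\log\frac1\delta+2\log\log\frac1\varepsilon+O((\log\log\log\frac1\delta)^2)$ products.

**Corollary 4.6.**

- **(a)** If $\|A^j\|\le M(1-\delta)^j$ for all $j\ge0$, then $\log\frac1\delta+O(\log\log\frac M{\delta\varepsilon})$ products give a matrix $X$ with $\|I-(I-A)X\|\le\varepsilon$.
- **(b)** Let $A$ be power-bounded by $M$. After $\log\frac1\delta+O(1)$ squarings of $A$, each $\zeta\in\mathbb C$ with $|\zeta|\ge1+\delta$ needs only $O((\log\log\frac1\delta)^2+\log\log\frac M\varepsilon)$ further products to give $X_\zeta$ with $\|I-(\zeta I-A)X_\zeta\|\le\varepsilon$.
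- **(c)** A polynomial whose first $k$ coefficients are all within $\varepsilon$ of $1$ can be computed with $\log k+O(\log\log(k/\varepsilon))$ products.

These three statements are proved in Appendix E.

### 4.4 Analysis of the Truncated Series

Corollary 4.6(c) leaves the coefficients of degree $k$ and higher uncontrolled, as radix kernels with spillover do. To approximate $S_k=(1-z^k)/(1-z)$ itself, we must also handle the removable singularity at $z=1$. We do so with a short Taylor polynomial.

**Theorem 4.7 [Neumann sum].** There is a real polynomial $p$ with $\|p-S_k\|_1\le\varepsilon$ that can be computed with
$$\log k+\nu(k)+O\big(\log^{1/3}(k/\varepsilon)\big)$$
products. Here $\nu(k)=0$ if $k$ is a power of two, and $\nu(k)=O(\log k/\log\log k)$ in general. In particular, $\|p(A)-S_k(A)\|\le M\varepsilon$ for every matrix $A$ that is power-bounded by $M$.

The proof is in Appendix F. The term $\nu(k)$ is the cost of forming the single power $z^k$ from the repeated squares.

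## 5 Lower Bounds and Comparison

The following bounds use standard degree and addition-chain arguments. They are proved in Appendix G.

**Proposition 5.1.**

- **(a)** A polynomial whose first $k$ coefficients are nonzero costs at least $\log(k-1)$ products.
- **(b)** Even if all the powers $z^{2^j}$ are free, such a polynomial costs at least $\log\lfloor\log k\rfloor$ products.
- **(c)** $m(\delta,\varepsilon)\ge\log\frac1\delta+\log\log\frac1\varepsilon-2$.

Part (a) shows that the leading constants in Theorem 4.7 and Corollary 4.6(c) are optimal. Part (b) shows that when the powers are given, the cost of a $k$-term kernel cannot fall below order $\log\log k$.

| Method | Output | Products divided by $\log k$ |
|---|---|---|
| Lei and Nakamura (1992) | $S_k$ exactly | $2$ |
| Dimitrov and Cooklev (1995) | $S_k$ exactly | $\approx1.9$ |
| Radix 5 (Gustafsson et al., 2017) | $S_k$ exactly | $1.72$ |
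| Radix 9 (Sao, 2026) | $S_k$ exactly | $1.58$ |
| Radix 15 (Sao, 2026) | first $k$ terms, from a numerical kernel | $1.54$ |
| Theorem 4.7 | $S_k$ within $k^{-c}$, for any fixed $c$ | $1+o(1)$ |
| Lower bound | any of these | $1-o(1)$ |

*Table 1: Leading constants. The radix entries refer to $k$ a power of the radix.*

The comparison is asymptotic. The constants in our lower-order terms are large, and we have neither run experiments nor analyzed rounding errors.

## 6 Conclusions and Future Works

At inverse polynomial accuracy, the Neumann sum of a power-bounded matrix costs asymptotically the same number of products as its last term. Almost all products go into a chain of features. The sum is then recovered by a short sequence of blocks, each fitted to an auxiliary target that is later discarded.

Three questions remain. The constant for exact evaluation of $S_k$ is still unknown. Given $n$ repeated squares, the number of further products for an approximate $2^n$-term kernel lies between order $\log n$ and order $\log^2n$. Finally, it would be useful to find a version with small constants that is stable in floating point.

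# Appendix

## A Proof for Lemma 3.2: the exit time

Put $v_j=1-g_j$ for all $j\ge0$. Equation (3) gives
$$v_{j+1}=\lambda v_j-(1-\eta)v_j^2=\lambda v_j(1-\beta v_j),\qquad\beta=\frac{1-\eta}\lambda\le\frac12.\tag{6}$$
If $|v_j|<\frac14$, then $|v_{j+1}|\ge\frac74\cdot\frac78|v_j|\ge\frac32|v_j|$. Since $|v_0|\ge\delta$, the exit time is finite, and
$$\sum_{0\le j<\tau}|v_j|\le\frac14\sum_{i\ge0}\Big(\frac23\Big)^i=\frac34 .$$

For $0\le j\le\tau$ we have $v_j=\lambda^jv_0(1+\theta_j)$, where $1+\theta_j=\prod_{0\le i<j}(1-\beta v_i)$. Using $e^x-1\le\frac43x$ on $[0,\frac38]$,
$$|\theta_j|\le\exp\Big(\frac12\sum_{0\le i<j}|v_i|\Big)-1\le\frac23\sum_{0\le i<j}|v_i|\le\frac12.\tag{7}$$
As $\frac14\le|v_\tau|\le2$, it follows that $\frac16\le\lambda^\tau|v_0|\le4$. Thus $\lambda^\tau\le4/\delta$ and $\tau\le n$, so $y_j=v_j$ for $0\le j\le\tau$.

It also follows that $|v_j|\le\frac32\lambda^j|v_0|\le6\lambda^{j-\tau}$. Inserting this in (7) gives $|\theta_j|\le4\lambda^{j-\tau}/(\lambda-1)\le6\lambda^{j-\tau}$. For $j<0$ the claims hold with $\theta_j=0$. ∎

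## B Proof for Lemma 3.3: the heads do not vanish and vary slowly

**(a)** Set $y_{n+2}=0$. We claim that
$$2\operatorname{Re}y_j\ge\lambda|y_j|-|y_{j+1}|\qquad\text{for all }j\le n+1.\tag{8}$$

- For $j<0$, the right side is $0$ and $\operatorname{Re}y_j\ge0$.
- For $0\le j\le n$, the bound $|1-y_j|\le1$ gives $2\operatorname{Re}y_j\ge|y_j|^2$. By (6), $|y_j|^2\ge\lambda|y_j|-|v_{j+1}|$. Finally $|v_{j+1}|\le|y_{j+1}|$, since the two agree for $j<n$ and $|v_{n+1}|\le2$.
- For $j=n+1$, the claim reads $4\ge2\lambda$.

Multiply (8) by $\lambda^{-s(j-\tau)}$ and sum over $j\le n+1$. The sums converge absolutely because $s<1$. Shifting the index in the last term gives
$$2\operatorname{Re}W_s\ge\lambda N_s-\lambda^sN_s .$$

The term $j=\tau$ shows that $N_s\ge\frac14$. By Lemma 3.2 and $|y_j|\le2$,
$$N_s\le6\sum_{i\ge1}\lambda^{-\sigma i}+2\sum_{i\ge0}\lambda^{-si}\le C/s .$$

**(b)** Since $\ln\lambda<1$,
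$$|\partial_sW_s|\le\sum_{j\le n+1}|j-\tau|\,\lambda^{-s(j-\tau)}|y_j| .$$
Let $J=(4/s)\log_\lambda(2/s)$, so that $\lambda^{-sJ/2}=s^2/4$. The terms with $j<\tau$ contribute at most $6\sum_{i\ge1}i\lambda^{-\sigma i}\le C$. The terms with $0\le j-\tau\le J$ contribute at most $JN_s$. The remaining terms contribute at most
$$2\lambda^{-sJ/2}\sum_{i\ge1}i\lambda^{-si/2}\le\frac{s^2}2\cdot\frac C{s^2}\le C .$$
As $N_s\ge\frac14$, the total is at most $(J+C)N_s$. By (a) and $s\le1-\sigma$ we have $N_s\le C|W_s|$, which proves (b).

**(c)** For $s\le\frac18$ we have $\lambda-\lambda^s\ge\frac74-2^{1/8}>\frac12$. By (a),
$$\operatorname{Re}\big(W_s(1+\theta)\big)\ge\tfrac14N_s-\tfrac18N_s\ge\tfrac1{32},\qquad|W_s(1+\theta)|\le\tfrac98N_s\le C/s .$$

**(d)** Split the sum defining $H_{1-\sigma}$ at $\tau$. By Lemma 3.2,
$$\frac{H_{1-\sigma}}{\lambda^{\sigma\tau}(1-z)}=\sum_{j\le\tau}\lambda^{\sigma(j-\tau)}(1+\theta_j)+\frac1{\lambda^\tau(1-z)}\sum_{j=\tau+1}^{n+1}\lambda^{-(1-\sigma)(j-\tau)}y_j .$$
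The first sum differs from $\Gamma$ by at most $6\sum_{i\ge0}\lambda^{-i}\le14$. The second term has modulus at most $12\sum_{i\ge1}\lambda^{-i/2}\le38$. Also $\Gamma\ge1/(\sigma\ln\lambda)\ge500$, and $\Gamma\le C$ because $\lambda\ge\frac74$. The relative error is therefore at most $52/500<\frac18$. ∎

## C Proof for Lemma 4.2: one block per module

For $z\in\Omega$, the ratio $o_{u_{t+1}}/o_{u_t}$ equals $e^{h_t}$, where $h_t=\int_{u_t}^{u_{t+1}}\partial_uo_u/o_u\,du$ and $|h_t|\le\frac16$. So the ratio is within $e^{1/6}-1<\frac15$ of $1$. If $X$ inverts $o_{u_t}$, then
$$|1-o_{u_{t+1}}X|\le\tfrac54\cdot\tfrac65-1=\tfrac12 .$$
By (2), one Newton block brings the error back to at most $\frac14$. Each step costs at most one product for the module and two for the block. ∎

## D Proof for Theorem 4.3: the product bound

We show that $X$ inverts $H_s$ at the end of Step 2 and at the end of each round of Step 3. Note that $T=O(\log(1/s_*))$, and that $s\ge\frac23s_*$ throughout.

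**Step 2.** By (5), $q=W_s(1+\theta)$ with $|\theta|\le\frac18$. Lemma 3.3(c) gives $\operatorname{Re}q\ge\frac1{32}$ and $|q|\le C/s$. So $K$ can be chosen as stated, and $1/K$ inverts $q+K$. The path $q+u$ satisfies the weak learning condition with $\varphi(u)=1/(u+\frac1{32})$. Its length is
$$\ln(1+32K)=O(\log(1/s_*)).$$
By Lemma 4.2, tracking yields an $X$ that inverts $q=Z_sH_s$. Equivalently, $XZ_s$ inverts $H_s$.

**Step 3.** If $X$ inverts $H_s$, then $|1-H_s^2X^2|\le\frac9{16}$. Two Newton blocks reduce this to $(\frac9{16})^4<\frac14$.

By Lemma 3.3(a), the modules (4) do not vanish on $\Omega$. Their scale $\lambda^{-2s\tau}$ does not depend on $u$, so
$$\frac{\partial_uo_u}{o_u}=\frac{\partial_tW_t}{W_t}\Big|_{t=s+u}-\frac{\partial_tW_t}{W_t}\Big|_{t=s-u}.$$
Lemma 3.3(b) bounds both terms uniformly in $z$. The length of the path is at most
$$C\int_{s/2}^{3s/2}\frac{\log(2/t)}t\,dt=O(\log(1/s_*)).$$
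After tracking, $X$ inverts $H_{3s/2}H_{s/2}$, so $XH_{s/2}$ inverts $H_{3s/2}$. The $T$ rounds cost $O(\log^2(1/s_*))$ in total and end with $s=\frac12$.

**Step 4.** The same argument applies, with length at most $C\int_\sigma^{1-\sigma}t^{-1}\log(2/t)\,dt\le C$. Afterwards $X$ inverts $H_{1-\sigma}H_\sigma$.

**Step 5.** By Lemma 3.3(d),
$$H_{1-\sigma}H_\sigma=(1-z)Q,\qquad Q=\Gamma W_\sigma(1+\theta).$$
Lemma 3.3(c) gives $\operatorname{Re}Q\ge500/32\ge1$ and $|Q|\le C$. The path is $o_u=(1-z)((1-u)Q+u)$, and its second factor has real part at least $1$. Hence $|\partial_uo_u/o_u|\le|1-Q|\le C$. After $O(1)$ products, $X$ inverts $1-z$.

**Step 6.** With $L=\lceil\log\log(1/\varepsilon)\rceil$ blocks the error is at most $4^{-2^L}\le\varepsilon$. They cost $2L$ products. ∎

## E Proofs for Lemma 4.4, Theorem 4.5 and Corollary 4.6

### E.1 The starting point

If $\eta=0$ and $s\le1/(8n)$, then $\frac78\le2^{-1/8}\le2^{-s\tau}\le1$. This proves the first claim of Lemma 4.4.

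Now let $\eta>0$ and $r_j=|g_j|$. Since $|1-g_\tau|\ge\frac14$,
$$|\eta+(1-\eta)g_\tau|^2=\eta+(1-\eta)r_\tau^2-\eta(1-\eta)|1-g_\tau|^2\le1-\frac\eta{32}.$$
Thus $1-r_{\tau+1}\ge\eta/64$.

For every $j$, equation (3) gives $r_{j+1}\le r_j-\frac34r_j(1-r_j)$. While $r_j\ge\frac12$, the quantity $1-r_j$ therefore grows by a factor of at least $\frac{11}8$ per step. Once $r_j\le\frac12$, we have $r_{j+1}\le\frac58r_j$. With $B=1+\lceil\log_{11/8}(32/\eta)\rceil$ we obtain
$$r_{\tau+i}\le\tfrac12\big(\tfrac58\big)^{i-B}\qquad(i\ge B).$$

Take $s_*=1/(16B+40)$. For $s\le s_*$ we have $\lambda^{sB}\le2$ and $\frac58\lambda^s\le\frac34$, so
$$\sum_{i\ge0}\lambda^{si}r_{\tau+i}\le2B+4 .$$
Subtract the telescoping identity $\lambda^{s\tau}=1+\sum_{0\le j<\tau}(\lambda^{s(j+1)}-\lambda^{sj})$ from the definition of $Z_s$. This gives
$$Z_s-\lambda^{s\tau}=(\lambda^s-1)\Big(\sum_{j=\tau}^n\lambda^{sj}g_j-\sum_{0\le j<\tau}\lambda^{sj}y_j\Big).$$
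Using $\lambda^s-1\le s$ and Lemma 3.2,
$$|\lambda^{-s\tau}Z_s-1|\le s\big(2B+4+\tfrac34\big)\le\tfrac18 .$$
Since $B=O(\log(1/\eta))$, Lemma 4.4 follows. ∎

### E.2 The inverse

For Theorem 4.5(a), take $\eta=0$ and $s_*=1/(8n)$ in Theorem 4.3.

For (b), let $\ell=\log(4/\delta)$ and $\eta=1/(4\ell)$. Then $\log\lambda\ge1-\eta$, so the features cost
$$n\le\frac\ell{1-\eta}+1\le\log\frac1\delta+4 .$$
Lemma 4.4 gives $1/s_*=O(\log\ell)$. Theorem 4.3 then adds $2\log\log\frac1\varepsilon+O((\log\log\ell)^2)$ products. ∎

### E.3 Matrices and coefficients

**(a)** Apply Theorem 4.5(b) with gap $\delta/2$ and error $\varepsilon'=\varepsilon\delta/(2M)$. By Cauchy's estimate, the $j$-th coefficient of $E=1-(1-z)X$ has modulus at most $\varepsilon'(1-\delta/2)^{-j}$. Since $1-\delta\le(1-\delta/2)^2$,
$$\|E(A)\|\le M\varepsilon'\sum_{j\ge0}(1-\delta/2)^j=\varepsilon .$$

**(b)** The matrix $A/\zeta$ satisfies $\|(A/\zeta)^j\|\le M(1-\delta/2)^j$. Repeat the proof of (a) for this matrix, with $\delta/2$ in place of $\delta$ and using Theorem 4.5(a). Set $X_\zeta=\zeta^{-1}X(A/\zeta)$. The required features $\zeta^{-2^j}A^{2^j}$ are scalar multiples of the stored powers, so they are free.

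**(c)** Apply Theorem 4.5(b) with $\delta=1/k$ and error $\varepsilon/(3k)$. Then $|X-1/(1-z)|\le\varepsilon/3$ on $|z|\le1-1/k$. For $j<k$, Cauchy's estimate bounds the error in the $j$-th coefficient by $(1-1/k)^{-j}\varepsilon/3\le e\varepsilon/3<\varepsilon$. ∎

## F Proof for Theorem 4.7: the truncated series

Let $b\ge\log k+2$ be an integer. We first obtain error $2^{-b}$ on the closed unit disc. Set
$$t=\lceil b^{1/3}\rceil,\qquad D=\lceil2b/t\rceil,\qquad\rho=2^{-t}/k,\qquad\zeta=1+\rho/4,\qquad a=1-z .$$
Let $G=2^L$ be the least power of two with $G\ge b+(D+1)\log(2k)$.

**A regularized inverse.** For $|z|\le1$ we have $|z/\zeta|\le1-\rho/8$. Apply Theorem 4.5(a) to $z/\zeta$ with $\delta=\rho/8$ and error $1/(4G)$, and divide the result by $\zeta$. This gives a polynomial $X_0$ with
$$(a+\rho/4)X_0=1-E,\qquad|E|\le\frac1{4G}\quad\text{for }|z|\le1 .$$
Its residual for the target $a$ is
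$$R=1-aX_0=\frac{\rho/4+aE}{a+\rho/4}.$$
Since $\operatorname{Re}a\ge0$, we have $|a+\rho/4|\ge\max(|a|,\rho/4)$. Hence $|R|\le1+1/(4G)$ on the whole disc, and $|R|\le\frac12$ where $|a|\ge\rho$. Applying $L$ Newton blocks for $a$ gives $X_L$ with $1-aX_L=R^G$.

**The local correction.** The binomial theorem gives $S_k=\sum_{i\ge0}\binom k{i+1}(-a)^i$. Let $P$ be the sum of the terms with $i<D$, and define
$$p=P+X_L\,(1-z^k-aP).$$
Because $1-z^k=aS_k$,
$$p-S_k=R^G\,(P-S_k).$$
We bound this on the unit disc using $\binom k{i+1}\le k^{i+1}$.

- If $|a|\le\rho$, then $|R^G|\le e^{1/4}\le2$ and $|P-S_k|\le k\sum_{i\ge D}2^{-ti}\le2k\,2^{-2b}$. So $|p-S_k|\le4k\,2^{-2b}\le2^{-b}$.
- If $|a|\ge\rho$, then $|R^G|\le2^{-G}$ and $|P-S_k|\le k+k\sum_{i<D}(2k)^i\le(2k)^{D+1}$. So $|p-S_k|\le2^{-b}$ by the choice of $G$.

**The cost.** The computation has the following parts.

- The repeated squares of $z$ take $\lceil\log(32/\rho)\rceil\le\log k+t+6$ products. Those of $z/\zeta$ are scalar multiples of them.
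- Forming $X_0$ and $X_L$ takes $O(\log^2b)$ products, since $\log(1/\rho)=O(b)$ and $G=O(b^2)$.
- Every polynomial of degree at most $D$ can be evaluated with $O(\sqrt D)$ products (Paterson and Stockmeyer, 1973). So $P$ takes $O(b^{1/3})$.
- Forming $p$ takes two products once $z^k$ is known.

If $k$ is a power of two, then $z^k$ is among the squares. Otherwise we use the method of Yao (1976). Write $k=\sum_id_i2^{wi}$ with digits $0\le d_i<2^w$, where $w=\max(1,\lceil\frac12\log\log k\rceil)$. Start from $U=V=1$. For $d=2^w-1,\dots,1$, multiply $U$ by each $z^{2^{wi}}$ with $d_i=d$, and then multiply $V$ by $U$. The power $z^{2^{wi}}$ enters $V$ exactly $d_i$ times, so the final value is $V=z^k$. The cost is
$$\nu(k)\le1+\frac{\log k}w+2^w=O\Big(\frac{\log k}{\log\log k}\Big).$$
The total number of products is therefore $m=\log k+\nu(k)+O(b^{1/3})$.

**The coefficients.** The polynomial $p-S_k$ has degree at most $2^m$. By the Cauchy–Schwarz inequality and Parseval's identity,
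$$\|p-S_k\|_1\le(2^m+1)^{1/2}\,2^{-b}\le2^{m-b}.$$
Since $m=O(\log k+b^{1/3})$, this is at most $\varepsilon$ when $b$ is a sufficiently large constant multiple of $\lceil\log(k/\varepsilon)\rceil$. ∎

## G Proof for Proposition 5.1: lower bounds

**(a)** The degree is at least $k-1$, and $m$ products give degree at most $2^m$.

**(b)** By induction, after $m$ further products every exponent that occurs is a sum of at most $2^m$ powers of two. Such an exponent has at most $2^m$ ones in its binary expansion. The exponent $2^{\lfloor\log k\rfloor}-1<k$ must occur, and it has $\lfloor\log k\rfloor$ ones.

**(c)** Suppose that $X$ costs $m$ products and that $E=1-(1-z)X$ satisfies $|E|\le\varepsilon$ on $\Omega$. Then $\deg E\le d:=2^{m+1}$ and $E(1)=1$. The maximum principle for $E(z)/z^d$ on $|z|\ge1-\delta$ gives
$$1\le\varepsilon(1-\delta)^{-d}\le\varepsilon\,2^{2\delta d},$$
where we used $1-\delta\ge2^{-2\delta}$ for $\delta\le\frac12$. Thus $2^{m+2}\ge\delta^{-1}\log(1/\varepsilon)$. ∎
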